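# Worst-Case Accuracy of Blockwise Minimizers in Gaussian Reduced-Rank Regression with Homogeneity Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Homogeneity pursuit fits a multi-response regression by alternating a coefficient update with a $K$-means update of the response groups. We study the accuracy guaranteed at all points where this alternation can stop, with both updates solved exactly. Consider a Gaussian linear model with a well-conditioned design, $m$ responses, $K^*$ true groups, and a rank $r$ between a large constant and $K^*/2$. Measure squared errors in units of the reduced-rank variance $\sigma^2mr/n$, and let $\bar\gamma$ be the within-group dispersion in these units. For every penalty level and every number of fitted groups, the worst-case error is at least of order
$$\min\Big\{1,\ \frac{\log K^*}{\log m}+\Big(\frac{\log K^*}{r}\Big)^{1/3}+\bar\gamma^{1/2}\Big\}.$$
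Fitting extra groups attains this order when the rank and sparsity constraints are inactive, and also when the design is nearly orthogonal and the responses are numerous. Under exact homogeneity, the lower bound holds simultaneously over any finite tuning grid. In particular, if $m$ is polynomial in $K^*$, no guarantee covering all stopping points improves on the reduced-rank variance by more than a constant factor.

## 1 Introduction

When a regression has many responses, their coefficient vectors often fall into a few groups. Price and Sherwood (2018) exploit this with a quadratic fusion penalty, adapting the cluster elastic net of Witten et al. (2014). They alternate regression and $K$-means steps, and their theory takes the groups as known. Dong et al. (2025) combine such a penalty with low rank and row sparsity. Their Theorem 1 bounds the error of a global minimizer of the constrained problem, and can be far below the rate of sparse reduced-rank regression (SRRR; Bunea et al., 2012). Their Theorem 2 states that their blockwise algorithm never increases the objective. It is natural to ask how far the first guarantee extends to the points reached under the second.

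For sparsity or low rank alone, such extensions are available. Restricted strong convexity makes all stationary points of suitable penalized criteria accurate (Loh and Wainwright, 2015). Hard thresholding succeeds from any start once the sparsity or rank is inflated by the squared condition number (Jain et al., 2014; Liu and Barber, 2020). Closest to our problem, She et al. (2022) obtain the rate of the global minimizer for all fixed points of a clustered reduced-rank method. Their restricted eigenvalue condition asks that the inverse step size be less than twice the curvature. For a fusion penalty, the analogous condition allows only a bounded amount of shrinkage, which cannot change the rate.

On the negative side, Zhang et al. (2017) construct sparse regression designs with inaccurate local minima at every penalty level. Spurious solutions of the $K$-means problem itself are also well documented (Qian et al., 2022; Lederman et al., 2026). The obstruction studied here is different: it occurs for orthogonal designs, and with every $K$-means problem solved to global optimality.

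We make three contributions. First, we prove the lower bound displayed in the abstract for every well-conditioned design. For exactly homogeneous coefficients, it also covers tuning by cross-validation over a finite grid. Second, we bound the error of all blockwise minimizers when enough extra groups are fitted. Third, we show that the two bounds match in the settings named in the abstract. To our knowledge, neither bound was known. Both concern the worst stopping point, that is, guarantees that make no assumption on the initialization.

Section 2 formulates the problem, Section 3 presents the results, and Section 4 discusses their scope. All proofs are in the appendix.

**Notations.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|B\|_{2,0}$ for the number of nonzero rows. The columns of $B$ indexed by $J$ form $B_J$. For a partition $G$ of $[m]=\{1,\dots,m\}$, $g(j)$ is the label of $j$. The orthogonal projection $\Pi=\Pi_G$ is defined so that $B\Pi$ replaces each column by its group mean, and $\Pi^\perp=I-\Pi$.

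## 2 Problem Formulation

### 2.1 Basic model setups

We use the normal model in the framework of Dong et al. (2025):
$$Y=ZA^*+XB^*+E.$$
Here $Y$ is $n\times m$, the designs $Z\in\mathbb R^{n\times q}$ and $X\in\mathbb R^{n\times p}$ are fixed, and $E$ has independent $N(0,\sigma^2)$ entries. The matrix $A^*$ is unrestricted.

Fix $r\le s\le p$ and $2\le K^*\le m$. Call $B\in\mathbb R^{p\times m}$ *feasible* if $\|B\|_{2,0}\le s$ and ${\rm rank}(B)\le r$. The parameter space is
$$\mathbb B_\gamma=\{B\text{ feasible}:\ \|B\Pi_{G^*}^\perp\|^2\le\gamma\text{ for some }G^*\text{ with at most }K^*\text{ groups}\}.$$

### 2.2 Blockwise minimizers

Written in terms of group means, the penalized objective of Dong et al. (2025) is
$$\mathcal L(A,B,G)=\tfrac12\|Y-ZA-XB\|^2+\lambda\|B\Pi_G^\perp\|^2,$$
where $B$ is feasible and $G$ has $K$ nonempty groups. The tuning parameters are $\lambda>0$ and $K\in[m]$.

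Call $(\hat A,\hat B,\hat G)$ a *blockwise minimizer* if $(\hat A,\hat B)$ globally minimizes $\mathcal L(\cdot,\cdot,\hat G)$ and $\hat G$ globally minimizes $\mathcal L(\hat A,\hat B,\cdot)$. No update of the coefficients alone, or of the groups alone, can lower the objective at such a point. Conversely, exact alternation reaches one in finitely many steps if the groups are changed only when this lowers $\mathcal L$.

A blockwise minimizer is *strict* if $\hat G$ is the only optimal partition for $\hat B$. In that case $(\hat A,\hat B)$ is also a local minimizer of $\min_G\mathcal L$. Our object of study is
$${\rm Err}(K,\lambda)=\sup\{\|\hat B-B^*\|^2:\ (\hat A,\hat B,\hat G)\text{ is a blockwise minimizer}\}.$$

## 3 Theoretical Justifications

### 3.1 Technical conditions

Let $P_Z$ be the projection onto the column space of $Z$.

**Condition 1.** There are $\kappa>0$ and $\varrho\ge1$ such that, for every $v$ with at most $2s$ nonzero entries,
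$$\kappa\|v\|^2\le n^{-1}\|(I-P_Z)Xv\|^2\le\varrho\kappa\|v\|^2 .$$

This is the usual restricted eigenvalue condition, and it corresponds to Conditions 1 and 2 of Dong et al. (2025). Throughout, $c$, $C$ and $r_0$ are positive constants depending only on $\varrho$. Define $\bar\gamma=n\kappa\gamma/(\sigma^2mr)$ and
$$\psi(K,\gamma)=\min\Big\{1,\ \max\Big[\frac{\log K^*}{\log(K\vee K^*)},\ \Big(\frac{\log K^*}{r}\Big)^{1/3},\ \bar\gamma^{1/2}\Big]\Big\}.$$
Note that $\psi(K,\gamma)\ge\psi(m,\gamma)$ for all $K\le m$.

### 3.2 Main results

**Theorem 1.** *Suppose Condition 1 holds and $r_0\le r\le K^*/2$.*

*(a) Let $\mathcal T$ be any finite set of pairs $(K,\lambda)$, and let $\bar K$ be its largest $K$. There is $B^*\in\mathbb B_0$ such that, with probability at least $1/2$,*
$$\min_{(K,\lambda)\in\mathcal T}{\rm Err}(K,\lambda)\ge c\,\psi(\bar K,0)\,\frac{\sigma^2mr}{n\kappa}.$$

*(b) For every $(K,\lambda)$ and $\gamma\ge0$, there is $B^*\in\mathbb B_\gamma$ such that, with probability at least $1/2$,*
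$${\rm Err}(K,\lambda)\ge c\,\psi(K,\gamma)\,\frac{\sigma^2mr}{n\kappa}.$$

The points constructed in the proof are also local minimizers of $\min_G\mathcal L$. Since $\psi(K^*,\gamma)=1$, using the true number of groups guarantees no gain in order. To gain a factor $t$, one needs $\log K\ge c\,t\log K^*$. The next theorem shows what this many groups achieve.

**Theorem 2.** *Suppose Condition 1 holds. Put $t=(1+2\lambda/(n\kappa))^2$, and let $\delta=0$ if $p=r$ and $\delta=\varrho-1$ otherwise. If $(K^*)^{4t+2}\le K\le m$, then for every $B^*\in\mathbb B_\gamma$,*
$$\mathbb E\,{\rm Err}(K,\lambda)\le \frac{C\sigma^2}{n\kappa}\Big[\frac{mr}{t}+t\Big\{m\log K+rK^2+rs\log\frac{ep}{s}\Big\}+\delta mr\Big]+Ct\gamma .$$

**Corollary 1.** *Under the assumptions of Theorem 1, write $\psi=\psi(m,\gamma)$. Suppose either that $p=r$, or that $\varrho-1\le\psi$ and $s\log(ep/s)\le m\psi^2$. Then*
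$$\inf_{K,\lambda}\ \sup_{B^*\in\mathbb B_\gamma}\mathbb E\,{\rm Err}(K,\lambda)\asymp\psi\,\frac{\sigma^2mr}{n\kappa}.$$

The three terms of $\psi$ have a simple interpretation. Fusion divides the variance by $t$, but it also hides within-group differences from the $K$-means step. Escaping wrong partitions then takes $\log K\asymp t\log K^*$, and the restriction $K\le m$ gives the first term. So many groups fit noise of squared size $m\log K$, which can conceal a signal $t$ times larger. Balancing $mr/t$ against $t^2m\log K^*$ gives the cube root. The dispersion is amplified by the same factor $t$, which gives the square root.

For comparison, let $p=r$. The global least squares fit with $K^*$ exactly fused groups has risk at most of order
$$\Big(\frac{K^*}{m}+\frac{\log K^*}{r}+\bar\gamma\Big)\frac{\sigma^2mr}{n\kappa},$$
by the standard bound for a union of subspaces (compare Klopp et al., 2019; She et al., 2022). Each of the three terms therefore deteriorates at blockwise minimizers. For example, let $K^*=2r$, $m=r^4$ and $\gamma=0$. The global fit improves on SRRR by a factor of order at least $r/\log r$. Yet every tuning admits blockwise minimizers that improve on it by at most a constant factor.

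## 4 Discussion

The statistical guarantee for homogeneity pursuit does not extend unchanged to all stopping points of a blockwise algorithm. In the settings of Corollary 1, the best extension has exactly the order $\psi$. Since the normal model is a generalized linear model, Theorem 1 also limits any result stated for that larger family.

Our results do not say that a particular initialization fails. For instance, with an orthogonal design and $p=r$, exact $K$-means applied to the least squares estimate finds the global minimizer. They show that a better rate requires some property beyond blockwise or local optimality.

We have kept $s$ and $r$ at the values that define the parameter space, and Theorem 2 relies on exact updates. The term $\bar\gamma^{1/2}$ is proved necessary only for tuning fixed in advance. The sharp order for strongly correlated designs with $p>r$ remains open.

## Appendix A. Preliminaries

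Besides Gaussian concentration, we use four known facts.

- **(F1)** The largest singular value of an $a\times b$ standard Gaussian matrix exceeds $\sqrt a+\sqrt b+u$ with probability at most $e^{-u^2/2}$. If $a\le b$, the smallest is below $\sqrt b-\sqrt a-u$ with at most the same probability (Davidson and Szarek, 2001).
- **(F2)** A standard Gaussian measure conditioned on a convex set of positive measure is a 1-Lipschitz image of the standard Gaussian measure (Caffarelli, 2000). It therefore satisfies the same concentration inequality.
- **(F3)** For any $N\ge2$ vectors $v$, some linear map $\Psi$ into dimension $O(\log N)$ satisfies $\|v\|/2\le\|\Psi v\|\le2\|v\|$ for all of them (Johnson and Lindenstrauss, 1984).
- **(F4)** Two graphs on $K$ vertices, whose maximum degrees have product less than $K/2$, can be placed on one vertex set with no common edge (Sauer and Spencer, 1978).

Minimizing over $A$ projects out $Z$, so we work in the orthogonal complement of its column space. Divide $Y$ and $E$ by $\sigma$ and $X$ by $\sqrt{n\kappa}$. Multiply $B$ by $\sqrt{n\kappa}/\sigma$ and $\gamma$ by $n\kappa/\sigma^2$. Now $E$ is standard Gaussian, $\gamma=mr\bar\gamma$, and the restricted eigenvalues of $X^\top X$ lie in $[1,\varrho]$. The objective becomes
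$$\|Y-XB\|^2+\Lambda\|B\Pi^\perp\|^2,\qquad \Lambda=2\lambda/(n\kappa).$$
Put $w=1/(1+\Lambda)=t^{-1/2}$.

Every feasible matrix has the form $UW$, where $U\in\mathbb R^{p\times r}$ has orthonormal columns and at most $s$ nonzero rows. Given $U$, let
$$\Sigma=U^\top X^\top XU,\qquad D=\Sigma^{-1}U^\top X^\top Y,\qquad T=(\Sigma+\Lambda I)^{-1}\Sigma .$$
Then $wI\preceq T\preceq\min(1,\varrho w)I$. Let $P_U$ project onto the column space of $XU$, and let $H_U=XU(\Sigma+\Lambda I)^{-1}U^\top X^\top$. The nonzero eigenvalues of $H_U$ are those of $T$.

For fixed $U$ and $G$, the objective separates in $W\Pi$ and $W\Pi^\perp$. Its unique minimizer is
$$W=D\Pi+TD\Pi^\perp,\tag{A.1}$$
a formula analogous to Theorem 1 of Price and Sherwood (2018). The minimum value is
$$\|Y\|^2-\|P_UY\Pi\|^2-\langle H_UY\Pi^\perp,Y\Pi^\perp\rangle=\|Y-P_UY\|^2+\Lambda\|T^{1/2}D\Pi^\perp\|^2.\tag{A.2}$$

## Appendix B. Proof of Theorem 1

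### B.1 A certificate for global $K$-means optimality

The following lemma is in the spirit of the proximity conditions of Kumar and Kannan (2010) and Li et al. (2020).

**Lemma 1.** *Let $G$ split points $y_1,\dots,y_m$ into $K$ groups with sizes in $[m_0,6m_0]$, where $m_0$ is an integer. Suppose the group means $b_i$ are pairwise at least $\Delta$ apart. Let $R$ have columns $R_j=y_j-b_{g(j)}$. With $\epsilon=1/100$, assume that*

*(i) $\langle R_j,b_k-b_{g(j)}\rangle\le\epsilon\|b_k-b_{g(j)}\|^2$ for all $j,k$;*

*(ii) $\|R_J\|_{\rm op}\le\epsilon\Delta\sqrt{m_0}$ whenever $|J|\le m_0$.*

*Then $G$ is the unique optimal $K$-means partition.*

*Proof.* Scale so that $\Delta=1$, and take any centers $z_1,\dots,z_K$. For $j$ in group $i$, put
$$f_j(z)=\|y_j-z\|^2-\|R_j\|^2=\|z-b_i\|^2-2\langle R_j,z-b_i\rangle .$$
Write $z_a=b_{\pi(a)}+u_a$, where $b_{\pi(a)}$ is a mean nearest to $z_a$. Let $J_a=\{j:|\langle R_j,u_a\rangle|>\epsilon\|u_a\|\}$. Any $m_0$ elements of $J_a$ would violate (ii), so $|J_a|<m_0$. Define
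$$\tau_j=\sum_{a:\,j\in J_a}\frac{\langle R_j,u_a\rangle^2}{\epsilon(1+\|u_a\|^2)}.$$
The arithmetic–geometric mean inequality, and (ii) applied to $J_a$, give
$$2|\langle R_j,u_a\rangle|\le\epsilon(1+\|u_a\|^2)+\tau_j,\qquad \sum_j\tau_j\le\epsilon m_0\sum_a\min(1,\|u_a\|^2).\tag{B.1}$$
If $d=\|z_a-b_i\|$, then $\|u_a\|\le d$ and $\|b_{\pi(a)}-b_i\|\le2d$. By (i) and (B.1),
$$f_j(z_a)\ge(1-9\epsilon)d^2-\epsilon-\tau_j .$$
The right side is at least $1/5-\tau_j$ when $d\ge1/2$.

Classify group $i$ by the number of centers in the open ball of radius $1/2$ about $b_i$.

- If there is none, then $\min_af_j(z_a)\ge1/5-\tau_j$.
- If there are several, then $\min_af_j(z_a)\ge-\epsilon-\tau_j$.
- If there is exactly one, say $b_i+u$, then $\min_af_j(z_a)\ge\|u\|^2/2-2\langle R_j,u\rangle-2\tau_j$. Indeed, the right side is at most $f_j(b_i+u)$, and by (B.1) it is at most $1/5-\tau_j$.

Let $k_0$ count the groups of the first kind. The balls are disjoint, so at most $k_0$ groups are of the second kind. Hence all but at most $2k_0$ centers belong to groups of the third kind. Let $V$ be the sum of $\|u\|^2$ over those groups. Residuals sum to zero within each group, so
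$$\sum_j\min_af_j(z_a)\ge m_0\{k_0/5-6\epsilon k_0+V/2-2\epsilon(2k_0+V)\}\ge m_0(k_0+V)/10 .$$
Thus $\{b_1,\dots,b_K\}$ is the only optimal set of centers. By (i), each $y_j$ is strictly nearest to its own mean. ∎

### B.2 Reduction to the unconstrained problem

We claim that it suffices to treat $p=s=r\le K^*$, provided that the bounds hold with probability at least $0.8$ and are witnessed by strict blockwise minimizers.

Fix $U$ supported on $r$ rows such that $\Sigma$ is diagonal. Consider the unconstrained problem with design $XU$, the first $m-r$ responses, $K^*-r$ true groups and $K-r$ fitted groups. Since $2r\le K^*\le m$, these changes alter $\psi$ by a bounded factor. Given a parameter $W^*$ for that problem, set
$$B_L^*=U[W^*,\,LI_r]\in\mathbb B_\gamma .$$
Fix the noise and let $L\to\infty$.

Suppose $K>r$, and let $(\hat W,G)$ be a strict blockwise minimizer of the unconstrained problem. Extend $G$ to $G^+$ by making the last $r$ columns singletons. Let $\hat B_L$ minimize the full objective given $G^+$. The objective at $(B_L^*,G^+)$ does not depend on $L$, so Condition 1 shows that $\hat B_L-B_L^*$ is bounded.

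The last $r$ columns of $\hat B_L/L$ therefore converge to $U$, and the column space of $\hat B_L$ has an orthonormal basis $U_L\to U$. By (A.1), the first $m-r$ columns converge to $U\hat W$. Any partition that does not isolate each of the last $r$ columns has diverging $K$-means cost. By strictness, $G^+$ is the unique optimal partition for large $L$.

Suppose instead that $K\le r$. Then $\|B_L^*\Pi^\perp\|\to\infty$ for every partition. Rescaling $\hat B\Pi^\perp$ preserves feasibility, so a global minimizer satisfies
$$\Lambda\|\hat B\Pi^\perp\|^2=\langle Y-X\hat B,\,X\hat B\Pi^\perp\rangle .$$
If $\hat B-B_L^*$ were bounded along a subsequence, then $\hat B\Pi^\perp$ would be bounded too, a contradiction. So the error diverges.

There are finitely many tuning pairs, so a sufficiently large deterministic $L$ proves the claim.

From now on, $p=s=r\le K^*$ and $\Sigma$ is diagonal. Thus $D=B^*+N$, where $N$ has independent $N(0,\Sigma^{-1})$ columns. Denote the columns of $D$, $B^*$ and $N$ by $d_j$, $\beta_j$ and $\xi_j$. Write $\hat B_G=D\Pi+TD\Pi^\perp$.

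We choose a large constant $C_1$, then a small constant $c_0$, and finally a large $r_0$. Generic constants below do not depend on $c_0$. We may assume $K^*\le e^{c_0r}$. Otherwise we pass to the subclass with $\lfloor e^{c_0r}\rfloor$ groups, for which $\psi\ge(c_0/2)^{1/3}$.

Let $\psi$ be the factor in the part of the theorem being proved, so that $\psi\ge r^{-1/3}$. Put
$$x^2=c_0\psi r,\qquad M=\exp(C_1x^2)\ge r .$$
All our parameters will satisfy $\|\beta_j\|\le x$. The goal is an error of at least $cmx^2$.

### B.3 Weak fusion or too many groups

**Lemma 2.** *With probability at least $0.9$, for all $G$ and $\lambda$,*
$$\|\hat B_G-B^*\|^2\ge c\big(\|N\Pi\|^2+\|B^*\Pi^\perp\|^2+w^2mr\big)-Cx^2 .$$

*Proof.* By concentration and Markov's inequality, with this probability $\|N\|^2\ge cmr$ and $\sum_l|\langle B^*_{l\cdot},N_{l\cdot}\rangle|\le20x\sqrt{mr}$, where the sum is over rows. The squared error equals
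$$\|N\Pi\|^2+\|TN\Pi^\perp\|^2+\|(I-T)B^*\Pi^\perp\|^2-2\langle T(I-T)B^*,N-N\Pi\rangle .$$
The first two terms total at least $\|N\Pi\|^2/2+cw^2mr$. The third is at least $\|B^*\Pi^\perp\|^2/2-Cw^2mx^2$. Since $T$ is diagonal, the last is at most $Cwx\sqrt m(\sqrt r+\|N\Pi\|)$ in absolute value. Young's inequality and $x^2\le c_0r$ finish the proof. ∎

Since $m\ge r_0$, it suffices to make one of the three terms in parentheses at least $cmx^2$.

By (A.2), a global minimizer uses a partition maximizing $\|T^{1/2}D\Pi\|$. Distinct partitions give distinct quadratic forms in $D$. For each tuning pair, the global minimizer is therefore almost surely unique, and hence strict. If $w^2r>x^2$, it has the required error.

Next suppose $\log K+rK/m>C_1x^2$. Using either a fixed partition, or a refinement of the partition by the signs of $\min(r,\lfloor\log_2K\rfloor)$ rows of $N$, we get
$$\mathbb E\max_G\|N\Pi_G\|^2\ge c\min(mr,\ rK+m\log K)\ge cC_1mx^2,$$
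where $c$ does not depend on $C_1$. The quantity $\max_G\|N\Pi_G\|$ is 1-Lipschitz in $N$ and nondecreasing in $K$. With probability at least $0.95$, it therefore exceeds $cx\sqrt{C_1m}$ for all such $K$ at once. For large $C_1$, the global minimizer then satisfies
$$\|N\Pi\|\ge\varrho^{-1/2}\big(\max_G\|N\Pi_G\|-x\sqrt m\big)-x\sqrt m\ge x\sqrt m .$$

It remains to treat tunings with
$$\log K+rK/m\le C_1x^2\quad\text{and}\quad w^2r\le x^2.\tag{B.2}$$
For these, $K\le M$, $K/m\le C_1c_0\psi$ and $w^2\le c_0\psi$.

### B.4 Separated partitions trap the alternation

Split $[m]$ into halves $I_1,I_2$ whose sizes differ by at most one. Our parameters will satisfy $\|\beta_j-\beta_{j'}\|\ge x/4$ for $j\in I_1$ and $j'\in I_2$. Call a partition *mixed* if each group contains between $m/(4K)$ and $m/K$ elements of each half.

If $G$ differs from a mixed partition in at most $m/(8K)$ labels, then
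$$\|B^*\Pi_G^\perp\|^2=\sum_i\frac1{|G_i|}\sum_{j<j'\in G_i}\|\beta_j-\beta_{j'}\|^2\ge cmx^2.\tag{B.3}$$

Let $\Delta=c_1\sqrt\psi\,x$, where $c_1>0$ is supplied by the constructions in Section B.5 and does not depend on $c_0$. For large $r_0$ we have $\Delta\ge1$.

**Lemma 3.** *Let $K$ satisfy (B.2). Let $G_0$ be a mixed labeled partition determined by the first $r_1=\lceil3C_1x^2\rceil$ rows of $N$. Suppose that each value of $G_0$ is taken on a convex set, up to null sets. Suppose also that, given $G_0$, the conditional expectations of the group means of $D$ are pairwise at least $3\Delta$ apart.*

*Then, with probability at least $1-CM^{-2}$, for every $w$ satisfying (B.2) there is a strict blockwise minimizer whose partition differs from $G_0$ in at most $m/(8K)$ labels.*

*Proof. Step 1: norms and separation.* There are at most $(eK)^{3m/K}$ sets $J$ with $|J|\le3m/K$. By (F1) and (B.2), outside an event of probability $M^{-21}$, all of them satisfy
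$$\|N_J\|_{\rm op}+\|D_J\|_{\rm op}\le Cx\sqrt{m/K}.\tag{B.4}$$
In particular, the mean of $N$ or $D$ over any set of between $m/(4K)$ and $3m/K$ columns has norm at most $Cx$.

Let $b_i^0$ be the group means of $D$ under $G_0$. Project $b_k^0-b_i^0$ onto the direction of its conditional expectation. By (F2), outside an event of probability $M^{-2}$, all these projections deviate from their conditional means by at most
$$Cx\sqrt{K/m}\le C\sqrt{c_0}\,\Delta\le\Delta .$$
Hence the $b_i^0$ are pairwise at least $2\Delta$ apart.

*Step 2: exceptional columns.* The matrix $T/w=\Sigma\{w\Sigma+(1-w)I\}^{-1}$ and its derivative in $w$ are bounded by $C$ on $[0,1]$. Call a column $j$ in group $i$ of $G_0$ *exceptional* if $\|\xi_j\|>M$, or if for some $k$ and some $w\in(0,1]$,
$$|\langle T(d_j-b_i^0),\,b_k^0-b_i^0\rangle|>C_2\,wx\,\|b_k^0-b_i^0\| .$$
We show that this has probability at most $M^{-20}$ when $C_2$ is large.

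The signal part of $d_j-b_i^0$ has norm at most $2x$. Except with probability $CM^{-21}$, we have $\|\xi_j\|\le M$, and the noise part in the first $r_1$ rows has norm at most $Cx$. Given those rows, the remaining noise part $\zeta$ is centered Gaussian with covariance at most $I$, and it is independent of all group means. For fixed $v$,
$$\sup_w|\langle(T/w)\zeta,v\rangle|\le|\langle\Sigma\zeta,v\rangle|+\int_0^1|\langle\partial_w(T/w)\zeta,v\rangle|\,dw .$$
The right side has sub-Gaussian norm at most $C\|v\|$. A union bound over the $K\le M$ values of $k$ gives the assertion.

Let $O$ be the set of exceptional columns. By the Cauchy–Schwarz and Markov inequalities, outside an event of probability $M^{-2}$,
$$\sum_{j\in O}(1+\|\xi_j\|)\le mM^{-7}.\tag{B.5}$$

*Step 3: relabeling.* Work on the events above and fix $w$. Let $G$ minimize $\|T^{1/2}D\Pi_G^\perp\|$ among labelings that agree with $G_0$ outside $O$. By (B.5), $|O|\le m/(8K)$. The group sizes thus lie between $3m/(8K)$ and $17m/(8K)$. The new means $b_i$ satisfy
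$$\|b_i-b_i^0\|\le\frac{CK}m\sum_{j\in O}(x+\|\xi_j\|)\le M^{-5},$$
so they are pairwise at least $\Delta$ apart.

We apply Lemma 1 to the columns of $\hat B_G$, with $m_0$ the smallest group size. Their group means are the $b_i$, and $R_j=T(d_j-b_{g(j)})$. Note that $wx\le\sqrt{c_0}\,\Delta/c_1$. By (B.4), $\|R_J\|_{\rm op}\le Cwx\sqrt{m_0}$ for $|J|\le m_0$. This gives (ii) for small $c_0$.

For $j\notin O$ in group $i$, replacing the $b^0$ by the $b$ in Step 2 gives
$$\langle R_j,b_k-b_i\rangle\le Cwx\|b_k-b_i\|+CwM^{-4}\le C\sqrt{c_0}\,\|b_k-b_i\|^2\qquad(k\ne i).$$
For $j\in O$, the mean $b_i$ is nearest to $d_j$ in the norm $\|T^{1/2}\cdot\|$. Otherwise moving $j$ and recomputing the means would lower the criterion. Hence
$$\langle R_j,b_k-b_i\rangle\le\tfrac12\|T^{1/2}(b_k-b_i)\|^2\le\varrho\sqrt{c_0}\,\|b_k-b_i\|^2 .$$
So (i) holds, and $(\hat B_G,G)$ is a strict blockwise minimizer. ∎

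### B.5 Construction of the parameters and partitions

**Part (a).** Put $\ell=\lceil6/\psi\rceil\le7r^{1/3}$ and $Q=\lfloor K^*/(2\ell)\rfloor$. Since $K^*\ge r\ge r_0$, we have $Q\ge72\sqrt{K^*}$. Cut each half into $\ell$ *blocks*, and each block into $Q$ consecutive *runs*, as evenly as possible. The $2\ell Q\le K^*$ runs will be the true groups. Let $h(j)$ be the run containing $j$.

We first prepare a partition for each $K$ that satisfies (B.2) and $Q<K\le(K^*)^{1/\psi}$. Cut each block as evenly as possible into $K$ consecutive *pieces*. They are nonempty, since $2\ell K\le m$. Give each group one piece from every block, using independent uniform permutations. The resulting partition is mixed.

A piece meets at most two runs, and at most $8K/Q+1$ other pieces meet those runs. So two given groups share a run in a given block with probability at most $18/Q$. They share a run in at least $\ell$ of the $2\ell$ blocks with probability at most
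$$4^\ell(18/Q)^\ell\le(K^*)^{-3/\psi}\le K^{-3}.$$
Fix permutations for which this happens to no pair of groups.

Let $\omega_i\in\mathbb R^{2\ell Q}$ list the proportions of group $i$ that lie in the different runs. In each block, some coordinate of $\omega_i$ is at least $1/(16\ell)$. Therefore
$$\|\omega_i-\omega_k\|^2\ge\frac1{256\,\ell}\ge c\psi\qquad(i\ne k).\tag{B.6}$$

Apply (F3) to the basis vectors $e_h$, their differences, and the vectors $\omega_i-\omega_k$ for all these $K$. There are at most $2(K^*)^2+M^3\le e^{Cc_0r}$ vectors. So $\Psi$ can take its values in the last $\lfloor r/2\rfloor$ coordinates. Set
$$\beta_j=\tfrac x2\,\Psi e_{h(j)}.$$
Then $\|\beta_j\|\le x$, and the columns of distinct runs are more than $x/4$ apart. Also $B^*$ vanishes in the first $r_1\le r/2$ rows. Now let $K$ satisfy (B.2).

*Case 1: $K\le Q$.* In any partition, each group mean of $B^*$ is within $x/8$ of the columns of at most one run. These runs contain at most $m/\ell\le m/6$ columns in total. So $\|B^*\Pi^\perp\|^2\ge cmx^2$, and Lemma 2 applies to the global minimizer.

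*Case 2: $Q<K\le(K^*)^{1/\psi}$.* Let $G_0$ be the deterministic partition prepared above. Its expected group means are $x\Psi\omega_i/2$. By (B.6), they are at least $c\sqrt\psi\,x$ apart.

*Case 3: $K>(K^*)^{1/\psi}$.* Now $\psi>\log K^*/\log\bar K$, which forces $\psi^3\le(\log K^*)/r$. Hence
$$\log K\ge\psi^2r\ge\psi x^2.\tag{B.7}$$
We separate the groups using the noise alone. The device is a pair of binary encodings, similar to the Wozencraft codes used by Justesen (1972).

Let $k=\lfloor\log_2K\rfloor$, so that $2k\le r_1$. Take an onto map $\phi_1:[K]\to\{\pm1\}^k$ that is at most two-to-one. Join two labels if their images differ in at most $k/20$ places. This graph has maximum degree at most $2^{1+0.29k}$. By (F4), we can compose $\phi_1$ with a permutation to obtain $\phi_2$ with the following property: any two labels differ in more than $k/20$ places under $\phi_1$ or under $\phi_2$.

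For $a=1,2$, fix nearly equal quotas $m_{ai}$ with $\sum_im_{ai}=|I_a|$. Split $I_a$ along a binary tree of depth $k$. At level $l$, each node sends the columns with the largest entries in row $(a-1)k+l$ of $N$ to its $+$ child, and the others to its $-$ child. The size of a child is the total quota of the labels whose $\phi_a$-word begins with that child's path. At each leaf, assign the one or two available labels by column index, according to their quotas.

This defines a mixed partition $G_0$. Each of its values is specified by linear inequalities, and different nodes constrain disjoint sets of entries of $N$.

Sibling sizes $u,u'$ differ by a factor of at most four. Among $u+u'$ independent standard normals, the $u$ largest have expected sum at least $\min(u,u')/\sqrt\pi$. To see this, form $\min(u,u')$ disjoint pairs, take the larger member of each, and fill up with unpaired variables. The same argument applies to the $u'$ smallest.

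By exchangeability within each child, the mean of group $i$ in row $(a-1)k+l$ therefore has a conditional expectation of sign $\phi_a(i)_l$ and absolute value at least $c$. The other half contributes zero to this expectation. Any two groups have opposite signs in more than $k/20$ rows. By (B.7), their expected means are at least $c\sqrt k\ge c\sqrt\psi\,x$ apart.

In Cases 2 and 3, apply Lemma 3, (B.3) and Lemma 2. There are at most $M$ values of $K$, so the total failure probability is at most $0.1+0.05+C/M\le0.2$. This proves (a).

**Part (b).** If $\psi(K,\gamma)=\psi(K,0)$, use (a). Otherwise $\gamma\ge\psi^2mr$. If (B.2) fails, use Section B.3 with $B^*=0$.

If (B.2) holds, fix a deterministic mixed partition $G_0$. Since $\log K\le C_1c_0r$, there are unit vectors $u_1,\dots,u_K$ orthogonal to $e_r$ and pairwise at least $1$ apart. Set
$$\beta_j=(-1)^a\tfrac x2\,e_r+\tfrac12\sqrt\psi\,x\,u_{g_0(j)}\qquad(j\in I_a).$$
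The dispersion within the two halves is at most $m\psi x^2\le\gamma$, so $B^*\in\mathbb B_\gamma$. The expected group means under $G_0$ are at least $\sqrt\psi\,x/2$ apart. Lemma 3, (B.3) and Lemma 2 complete the proof. ∎

## Appendix C. Proofs of Theorem 2 and Corollary 1

### C.1 Proof of Theorem 2

Put $s'=s\log(ep/s)$. Let $\nu$ be the supremum of $\|PE\Pi'\|^2$ over all partitions with at most $K^2$ groups, and over all projections $P$ of rank at most $2r$ whose range lies in the span of at most $2s$ columns of $X$.

For a fixed support and partition, the supremum of $\|PE\Pi'\|$ is 1-Lipschitz in $E$. By (F1), its mean is at most $C\sqrt r(\sqrt s+K)$. A union bound gives
$$\mathbb E\nu\le C(m\log K+rK^2+rs').$$

Let $\chi=r\max_{|J|=s}\|P_J(EE^\top-mI)P_J\|_{\rm op}$, where $P_J$ projects onto the span of $X_J$. By (F1) and a union bound,
$$\mathbb E\chi\le Cr(\sqrt{ms'}+s')\le C(mr/t+trs').$$
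Also $\|P_UE\|^2\le mr+\chi$ for every $U$. It therefore suffices to show that every blockwise minimizer has squared error at most $C\Omega$, where
$$\Omega=t(\nu+\gamma)+mr/t+\chi+\delta mr .$$

Let $(\hat B,G)$ be a blockwise minimizer, with $\hat B=UW$ as in (A.1). Write $B^*=B_0+B_1$, where $B_0=B^*\Pi_{G^*}$ and $\|B_1\|^2\le\gamma$. Put $S=XB^*$. Let $\Pi''$ be the projection for the common refinement of $G$ and $G^*$.

*Step 1: optimality of the partition.* Write $D=\Theta+F$ with $\Theta=\Sigma^{-1}U^\top X^\top XB_0$. The columns $\theta_j$ of $\Theta$ are constant on the true groups, and $\|F\Pi''\|^2\le C(\nu+\gamma)$. Let $V=\|\Theta\Pi^\perp\|^2$ and $\ell=\lceil4t\rceil$.

We use Maurey's sampling argument (Pisier, 1981). From each group $i$ of $G$, draw $\ell$ columns of $\Theta$ independently and uniformly, and let $a_i$ be their average. If $\bar\theta_i$ is the group mean, then $\sum_i|G_i|\,\|a_i-\bar\theta_i\|^2$ has expectation $V/\ell$. Fix draws for which it is at most $V/\ell$.

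Form $G'$ by classifying each $j$ according to its own true label and the $\ell$ true labels drawn for its group. Then $G'$ is coarser than the common refinement, and it has at most $(K^*)^{\ell+1}\le K$ groups. Let $\Pi'$ be its projection.

The matrix $W_0=\Theta\Pi+T\Theta\Pi^\perp$ has columns $(I-T)\bar\theta_{g(j)}+T\theta_j$. The vectors $(I-T)a_{g(j)}+T\theta_j$ are constant on the groups of $G'$. Consequently,
$$\|W_0(I-\Pi')\|\le\sqrt{V/\ell}\le\tfrac12w\sqrt V,\qquad \|W_0(I-\Pi)\|\ge w\sqrt V .$$

Refining a partition cannot raise its cost, so optimality of $G$ gives $\|W(I-\Pi)\|^2\le\|W(I-\Pi')\|^2$. Subtracting $\|W(I-\Pi'')\|^2$ from both sides yields
$$\|W\Pi''(I-\Pi)\|\le\|W\Pi''(I-\Pi')\| .$$
By (A.1), $\|W\Pi''-W_0\|\le\|F\Pi''\|$. Thus $w\sqrt V/2\le2\|F\Pi''\|$, and so $V\le Ct(\nu+\gamma)$. Using (A.1) once more,
$$\|P_US\Pi^\perp\|^2\le C\Omega,\qquad \|X\hat B-P_US\|^2\le C\{V+\gamma+\nu+w^2(mr+\chi)\}\le C\Omega.\tag{C.1}$$

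*Step 2: optimality of the subspace.* Choose an admissible $U^*$ whose span contains the columns of $B^*$. Put $\alpha_1=\|(I-P_U)S\Pi\|$ and $\alpha_2=\|S\Pi^\perp\|$. By (A.2),
$$\|P_{U^*}Y\Pi\|^2-\|P_UY\Pi\|^2\le\langle(H_U-H_{U^*})Y\Pi^\perp,Y\Pi^\perp\rangle .$$
The left side is at least $\alpha_1^2-2\alpha_1\sqrt\nu-\nu$. On the right side, substitute $Y=S+E$.

- By (C.1), the signal term is at most $Cw\Omega-w\alpha_2^2$.
- In the cross term, split $E=E\Pi''+E(I-\Pi'')$ and use $S(I-\Pi'')=XB_1(I-\Pi'')$. This bounds it by $Cw\{\alpha_2\sqrt\nu+\sqrt{\gamma(mr+\chi)}\}$.
- The traces of $H_U$ and $H_{U^*}$ differ by at most $\delta wr$. So the noise term is at most $Cw(\delta mr+\chi+\nu)$.

Since $\sqrt{\gamma(mr+\chi)}\le\Omega$ and $\nu\le w\Omega$, we obtain $\alpha_1^2+w\alpha_2^2\le Cw\Omega$. Hence
$$\|(I-P_U)S\|^2\le\alpha_1^2+\alpha_2^2\le C\Omega .$$
Together with (C.1) and Condition 1, this gives $\|\hat B-B^*\|^2\le C\Omega$. ∎

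### C.2 Proof of Corollary 1

The lower bound follows from Theorem 1(b). For the upper bound, both alternatives give $\delta\le\psi$ and $s'\le m\psi^2$. When $p=r$, the latter holds because $s'=r\le K^*$ and $u/\log^2u$ is increasing for $u\ge e^2$.

If $\psi>1/48$, take $K=m$. The penalty vanishes, and every blockwise minimizer is an SRRR least squares fit. The basic inequality $\|X(\hat B-B^*)\|^2\le2\langle E,X(\hat B-B^*)\rangle$, (F1) and a union bound over supports give a risk of at most $Cr(m+s')\le C\psi mr$.

If $\psi\le1/48$, choose $\lambda$ so that $t=1/(24\psi)$, and take $K=(K^*)^{\lceil4t+2\rceil}$. Then
$$\log K\le\frac{\log K^*}{4\psi}\le\frac{\log m}4 .$$
We have $\log K^*\le\psi^3r$, $\gamma\le\psi^2mr$ and $\psi\ge1/\log m$. So each of
$$mr/t,\quad tm\log K,\quad trK^2,\quad trs',\quad \delta mr,\quad t\gamma$$
is at most $C\psi mr$. Theorem 2 completes the proof. ∎
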